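# Solving Quasi-Variational Inequalities with a Planar Sign-Nonsingular KKT Jacobian in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-variational inequalities whose KKT Jacobian is nonsingular because of the signs of its entries alone. We assume Lipschitz data, a bounded number of unknowns in each KKT equation, and a known box that contains a KKT point and on whose boundary the residual is bounded away from zero. We show that an $\varepsilon$-KKT point can then be found with polynomially many function evaluations, and in polynomial time if the bipartite graph of the Jacobian is planar. The bounds are polynomial in the dimension and in the logarithms of $1/\varepsilon$ and of the problem constants. The feasible set may move arbitrarily fast, and no contraction property is needed. The time bound also covers nonplanar patterns whose indecomposable blocks are braces. As a consequence, linear complementarity problems with a planar sign-nonsingular matrix with positive diagonal can be solved exactly in polynomial time.

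**Key Words:** Quasi-variational inequality; KKT conditions; Sign-nonsingular matrix; Polynomial-time algorithm; Planar graph

**Mathematics Subject Classification (2020):** 90C33, 90C60, 65K15, 15B35

## 1 Introduction

We investigate the complexity of the finite-dimensional Quasi-Variational Inequality (QVI). Given $F:\mathbb R^n\to\mathbb R^n$ and closed convex sets $K(x)\subseteq\mathbb R^n$, one looks for $x^*\in K(x^*)$ with

$$F(x^*)^T(y-x^*)\ge 0\qquad\forall y\in K(x^*). \tag{1}$$

The classical methods for (1) are fixed point iterations, which require $K(x)$ to move slowly [6, 21]. Facchinei, Kanzow and Sagratella [9] changed the point of view. They applied an interior-point method to the Karush-Kuhn-Tucker (KKT) conditions and showed that its convergence rests on the nonsingularity of a single Jacobian $JH$. Two questions remain after their analysis. First, their conditions for general moving sets and variable right-hand sides still bound the speed of $K$, although nonsingularity does not require this. Second, they give no complexity estimate, so it is unclear when nonsingularity makes a QVI tractable.

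General QVIs are PPAD-complete [17]. The known algorithms with running time polynomial in $\log(1/\varepsilon)$ mostly rely on a metric inequality. Examples are the Minty condition [1], a bounded handicap for linear complementarity problems [8, 19], and nonexpansiveness in an $\ell_p$-norm. The last case has recently been settled for even $p$ [7], for every fixed finite $p$ [28, 29], and for $p=\infty$ (see [11]). Nothing comparable is known under nonsingularity alone, a setting that contains the $P$-matrix linear complementarity problem.

In this paper we consider nonsingularity of a purely qualitative kind. We assume that each KKT function is increasing or decreasing in each of its arguments, and that *every* matrix with the resulting sign pattern is nonsingular. For QVIs with moving bounds, this says that all feedback loops are negative. Their strength is arbitrary. Sign-nonsingularity originates in qualitative economics [4, 5], can be recognized in polynomial time [20, 23], and is a standard criterion for uniqueness of equilibria [25]. We show that it can also be used to compute them. For Lipschitz systems with a bounded number of unknowns per equation and a known enclosing box (Assumptions 1–3), our contributions are:

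- A deterministic algorithm that needs only polynomially many function evaluations, for every sign-nonsingular pattern;
- A polynomial bound on its running time when each indecomposable block of the pattern is planar or a brace;
- Applications to QVIs and generalized Nash games with moving bounds, including instances whose fixed point map is not nonexpansive in any norm, and to a class of $P$-matrix linear complementarity problems.

We do not obtain polynomial time for all sign-nonsingular patterns. The degree of our polynomial is also large, so the result concerns complexity and not practical performance.

The idea is as follows. If a system of $N$ equations had two solutions, the signs of their difference would change at least twice around each equation. In a planar sign-nonsingular pattern, Euler's formula leaves room for only $2N-2$ changes. This count is linear, so it remains valid when one of the two solutions is replaced by a solution of a linear programming relaxation. The relaxation must therefore put noticeable weight near the true solution in some coordinate. We do not know which coordinate it is, so we bisect every interval that carries noticeable weight.

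Several ingredients come from earlier work. Counting sign changes goes back to Cauchy's rigidity theorem; see [12] for a modern version. The parity of faces is due to Kasteleyn [18], and the inequalities that exploit it are the cycle inequalities of [2]. Our relaxation is of Sherali-Adams type [24], and turning a uniqueness proof into an algorithm is familiar from the sum-of-squares method [3]. Adaptive refinement of selected pieces of a nonlinear map is used by Fan and Kim [10] for the ARRIVAL problem. The treatment of braces depends on the structure theorem of Robertson, Seymour and Thomas [23] and McCuaig [20]. Polynomial evaluation bounds for contractions are proved in [14]. Kakimura [16] treats a different qualitative situation, in which the signs of the data of a linear complementarity problem determine the signs of its solution. To our knowledge, the complexity bounds below are new even for piecewise affine data.

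Section 2 states the main theorem and analyzes the algorithm under a counting condition. Section 3 verifies this condition, and Section 4 completes the proof. Section 5 treats specific problem classes. The Appendix collects the facts on sign patterns that we use.

*Notation:* $\|\cdot\|$ is the maximum norm, $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$. A *pattern* is a matrix $A=(a_{ij})\in\{0,\pm1\}^{N\times N}$, and $S_i:=\{j\mid a_{ij}\ne0\}$. The bipartite graph $\mathcal G(A)$ joins row $i$ to column $j$ whenever $a_{ij}\neq0$. A pattern is *sign-nonsingular* (SNS) if all real matrices with these entrywise signs are nonsingular. Equivalently, the expansion of $\det A$ has a nonzero term, and all its nonzero terms have the same sign [5].

A pattern is *fully indecomposable* if its columns can be permuted to give a nonzero diagonal, and the digraph with arcs $i\to j$ for $a_{ij}\ne0$ is then strongly connected. This does not depend on the permutation chosen. Every SNS pattern can be permuted in polynomial time to block lower triangular form with fully indecomposable SNS diagonal blocks, which we call its *blocks*. A pattern, or its graph, is a *brace* if $N\ge3$ and every set $X$ of columns with $1\le|X|\le N-2$ has at least $|X|+2$ neighbors. Equivalently, $N\ge3$ and the above digraph is strongly 2-connected [22, 23].

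## 2 Problem Definition and Refinement Algorithm

Let $K(x)=\{y\mid g(y,x)\le0\}$, where $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ and each $g_i(\cdot,x)$ is convex and continuously differentiable. Following [9], put

$$L(x,\lambda):=F(x)+\nabla_yg(x,x)\lambda,\qquad h(x):=g(x,x).$$

The KKT conditions are $L(x,\lambda)=0$ and $0\le\lambda\perp h(x)\le0$. They are sufficient for (1), and necessary under a constraint qualification [9, Theorem 1]. With $\lambda=t^+$ and slack $w=t^-$, they become a square system in $N=n+m$ unknowns:

$$T(x,t):=\begin{pmatrix}L(x,t^+)\\ h(x)+t^-\end{pmatrix}=0. \tag{2}$$

If $\|T(x,t)\|\le\varepsilon$, we call $(x,t^+)$ an *$\varepsilon$-KKT point*.

**Definition 1** A mapping $T$ *has pattern* $A$ if $T_i$ depends only on the variables $z_j$ with $j\in S_i$, and $a_{ij}T_i$ is nondecreasing in $z_j$. It has this pattern *with slopes in* $[\sigma,\Lambda]$ if, for all $j\in S_i$, the difference quotients of $a_{ij}T_i$ with respect to $z_j$ lie in $[\sigma,\Lambda]$.

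Suppose that $J_xL$, $\nabla_yg$ and $Jh$ have, in the weak sense, fixed sign matrices $A_L$, $A_g$ and $A_h$ for all $x$ and $\lambda\ge0$. Then (2) has the pattern

$$A=\begin{pmatrix}A_L&A_g\\A_h&-I\end{pmatrix},\qquad\text{while}\qquad JH=\begin{pmatrix}J_xL&\nabla_yg&0\\Jh&0&I\\0&\operatorname{diag}(w)&\operatorname{diag}(\lambda)\end{pmatrix}$$

is the Jacobian studied in [9] for $\lambda,w>0$. Eliminating the last block row and column of $JH$ shows that its pattern is SNS if and only if $A$ is. Moreover, its graph is a subdivision of $\mathcal G(A)$, so one is planar if and only if the other is.

We state our assumptions for an arbitrary $T:B\to\mathbb R^N$, where $B:=[-R,R]^N$. The pattern and the rational numbers $R,\Lambda_0\ge1$ and $\eta\in(0,1]$ are part of the input; we may take them to be powers of two.

**Assumption 1** $T$ has an SNS pattern $A$ with at most $d$ nonzero entries in each row.

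**Assumption 2** The slopes of $T$ lie in $[0,\Lambda_0]$. Each $T_i$ can be evaluated at a rational point with error $2^{-b}$ in time polynomial in $b$ and the size of the point.

**Assumption 3** $T$ has a zero in $B$, and $\|T(z)\|\ge\eta$ on the boundary of $B$.

Assumption 3 is a quantitative form of the boundedness conditions in [9, Section 4]. It holds automatically for the classes in Section 5. Our main result is the following.

**Theorem 1** *Fix $d$ and suppose that Assumptions 1–3 hold. There is a deterministic algorithm that, given $\varepsilon\in(0,1)$, returns $z\in B$ with $\|T(z)\|\le\varepsilon$ and has the following properties.*

(a) *The number of evaluations of $T$ is polynomial in $N$ and $\log(R\Lambda_0/(\eta\varepsilon))$.*

(b) *If every block of $A$ is planar or a brace, the running time is polynomial in the same quantities.*

*In particular, if (2) satisfies the assumptions and the graph of $JH$ is planar, then an $\varepsilon$-KKT point of the QVI can be computed in polynomial time.*

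Section 4 reduces Theorem 1 to the following *core problem*. A mapping $G:\mathbb R^N\to\mathbb R^N$ has a fully indecomposable SNS pattern $A$ with $|S_i|\le d$ and slopes in $[\sigma,\Lambda]$, where $0<\sigma\le1\le\Lambda$. It has a zero $z^*\in[-r,r]^N$, where $r\ge1$. Given $\rho\in(0,1)$, we seek $z$ with $\|G(z)\|\le\rho$. Changing one variable at a time gives, for all $z$ and $z'$,

$$G_i(z)-G_i(z')=\sum_{j\in S_i}a_{ij}m_{ij}(z_j-z'_j)\qquad\text{for some }m_{ij}\in[\sigma,\Lambda]. \tag{3}$$

**Definition 2** Let $\Omega_1,\dots,\Omega_N$ be finite sets. A *local distribution of level $k$* is a family $\mu=(\mu_U)_{|U|\le k}$ of probability distributions $\mu_U$ on $\prod_{j\in U}\Omega_j$ such that $\mu_V$ is the marginal of $\mu_U$ whenever $V\subseteq U$.

Thus $\mu$ assigns a probability to each event that involves at most $k$ coordinates. It need not come from a distribution on all coordinates. Local distributions are described by linear constraints with coefficients $0$ and $\pm1$.

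**Definition 3** A vector $s\in\{\pm1\}^N$ *mixes* row $i$ if the numbers $a_{ij}s_j$, $j\in S_i$, take both signs. For $k\ge\max_i|S_i|$, the pattern $A$ satisfies the *counting condition* $(C_k)$ if every local distribution $\nu$ of level $k$ on $\{\pm1\}^N$ satisfies

$$\sum_{i=1}^N\nu(\text{row } i\text{ is mixed})\le N-1. \tag{4}$$

The algorithm uses the parameters

$$\gamma:=\frac{(d+1)\Lambda}{\sigma},\qquad P:=20N^2,\qquad \tau_p:=\frac{\rho\,\gamma^{-p}}{2d\Lambda}\quad(0\le p\le P),$$

$$\omega:=\tau_P,\qquad D:=\Big\lceil\log_2\frac{2r}{\omega}\Big\rceil,\qquad\theta:=\frac1{40N^2D}.$$

For each variable $j$ it maintains a partition $\mathcal P_j$ of $[-r,r]$ into closed intervals obtained by repeated bisection. We call such intervals *dyadic*. A *cell* of row $i$ is a product $\prod_{j\in S_i}I_j$ with $I_j\in\mathcal P_j$.

The minimum and maximum of $G_i$ on a cell are attained at two corners determined by $A$. We evaluate both with error at most $\omega$. The cell is *admissible* if the computed minimum is at most $\omega$ and the computed maximum is at least $-\omega$. A cell containing a zero of $G_i$ is admissible. Conversely, every admissible cell contains a point with $|G_i|\le2\omega$.

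**Algorithm 1: Refinement Algorithm**

(S.0): Choose $k\ge d$ and set $\mathcal P_j:=\{[-r,r]\}$ for all $j$.

(S.1): Determine the admissible cells of every row.

(S.2): By linear programming, find a local distribution $\mu$ of level $k$ on $\mathcal P_1,\dots,\mathcal P_N$ such that each $\mu_{S_i}$ is supported on the admissible cells of row $i$.

(S.3): For each $j$, choose an interval of $\mathcal P_j$ that has $\mu_j$-mass at most $1/2$ on either side, and let $z_j$ be its midpoint. Evaluate $G(z)$ with error at most $\rho/4$. If the computed norm is at most $3\rho/4$: STOP.

(S.4): For each $j$, bisect every $I\in\mathcal P_j$ with $\mu_j(I)\ge\theta$ and length $|I|>\omega$. Go to (S.1).

The linear program is always feasible, since we may put all mass on intervals containing $z^*$. If the algorithm stops, then $\|G(z)\|\le\rho$.

**Theorem 2** *Suppose that the pattern of the core problem satisfies $(C_k)$. Then Algorithm 1 stops after at most $4ND+1$ iterations, and $|\mathcal P_j|\le1+160N^3D^2$ throughout.*

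*Proof* Call a dyadic interval $I$ *critical* for variable $j$ if $|I|>\omega$ and $\operatorname{dist}(z_j^*,I)\le|I|$. There are at most four such intervals of each length, hence at most $4D$ for each $j$. We prove the following claim:

*If, for every $j$, all critical intervals in $\mathcal P_j$ have mass less than $\theta$, then the algorithm stops in the current iteration.*

The claim shows that every iteration that does not stop bisects a critical interval. This can happen at most $4ND$ times. Each iteration adds at most $1/\theta$ intervals to each partition, so both bounds follow.

*Step 1: Choice of a scale.* For $1\le p\le P$, call $I\in\mathcal P_j$

- *inner* if $I\subseteq[z_j^*-\tau_p,z_j^*+\tau_p]$,
- *outer* if $\operatorname{dist}(z_j^*,I)>\tau_{p-1}$,
- *undecided* otherwise.

Suppose that $I$ is undecided for $p$ and for some $p'\ge p+2$. Then it contains a point at distance more than $\tau_p$ from $z^*_j$, and a point at distance at most $\tau_{p+1}$. Since $\gamma\ge2$,

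$$|I|>\tau_p-\tau_{p+1}\ge\tau_{p+1}\ge\max\{\omega,\operatorname{dist}(z_j^*,I)\},$$

so $I$ is critical. Hence a noncritical interval is undecided for at most two values of $p$. The critical intervals of each variable have total mass at most $4D\theta$. Averaging over $p$, we find a scale at which

$$u:=\sum_{j=1}^N\mu_j(\text{undecided})\le N\Big(\frac2P+4D\theta\Big)=\frac1{5N}. \tag{5}$$

We fix this $p$.

*Step 2: Signs.* Fix a variable $j_0$ and a row $i_0$ with $j_0\in S_{i_0}$. By Lemma 3 in the Appendix, some $s^0\in\{\pm1\}^N$ mixes every row other than $i_0$. For $I\in\mathcal P_j$ define $s_j(I)$ as follows. If $I$ is outer, $s_j(I)$ is $+1$ or $-1$ according as $I$ lies to the right or to the left of $z_j^*$. Otherwise, $s_j(I):=s_j^0$. These maps transform $\mu$ into a local distribution $\nu$ of level $k$ on $\{\pm1\}^N$.

Consider an admissible cell of row $i$ with no undecided interval and at least one outer interval. It contains a point $z$ with $|G_i(z)|\le2\omega$. If $a_{ij}s_j$ had the same value for all its outer intervals, then (3) with $z'=z^*$ would give

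$$|G_i(z)|>\sigma\tau_{p-1}-(d-1)\Lambda\tau_p=2\Lambda\tau_p\ge2\omega,$$

which is impossible. Thus the signs of such a cell mix row $i$. If instead all intervals of the cell are inner and $i\ne i_0$, the row is mixed by the choice of $s^0$. Consequently,

$$\nu(\text{row }i\text{ is mixed})\ge1-u\quad(i\neq i_0),\qquad \nu(\text{row }i_0\text{ is mixed})\ge\mu_{j_0}(\text{outer})-u.$$

*Step 3: Counting.* Inserting these bounds into (4) gives $\mu_{j_0}(\text{outer})\le Nu$. By (5),

$$\mu_{j_0}(\text{not inner})\le(N+1)u\le2/5.$$

The inner intervals are consecutive in $\mathcal P_{j_0}$ and carry more than half of the mass. Therefore the interval selected in (S.3) is inner. Since $j_0$ was arbitrary, $\|z-z^*\|\le\tau_0$. By (3), $\|G(z)\|\le d\Lambda\tau_0=\rho/2$, and the algorithm stops. $\square$

Observe that the slopes enter the bounds of Theorem 2 only through $\log(\Lambda/\sigma)$ and $\log\Lambda$. What remains is to find patterns that satisfy $(C_k)$ with $k$ independent of $N$.

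## 3 Counting Conditions

### 3.1 General Properties

By a *switching* we mean the multiplication of some rows and columns of a pattern by $-1$. Switching preserves both sign-nonsingularity and $(C_k)$.

**Proposition 1** *Let $A$ be fully indecomposable.*

(a) *If $A$ is SNS, then $(C_k)$ holds for every $k\ge N$.*

(b) *If $(C_k)$ holds for some $k$, then $A$ is SNS.*

*Proof* (a) If some $s$ mixed all rows, we could choose the magnitudes in each row so that $Js=0$ for a matrix $J$ with signs $A$. Hence every $s$ mixes at most $N-1$ rows. For $k\ge N$ a local distribution is an ordinary distribution, and (4) follows by taking expectations.

(b) Suppose that $J$ has signs $A$ and $Jv=0$ with $v\ne0$. Choose a row $i_0$ such that $S_{i_0}$ meets the support of $v$, and let $s^0$ be as in Lemma 3. Put $s_j:=\operatorname{sign}v_j$ if $v_j\neq0$, and $s_j:=s^0_j$ otherwise. Rows that meet the support of $v$ are mixed because $Jv=0$. All other rows are mixed by $s^0$. The point mass at $s$ therefore violates (4). $\square$

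### 3.2 The Planar Case

**Theorem 3** *Let $A$ be a fully indecomposable SNS pattern with $|S_i|\le d$ and planar graph. Then $(C_k)$ holds for every $k\ge\max\{d,3\}$.*

*Proof* For $N=1$ the only row is never mixed. Let $N\ge2$, draw $\mathcal G(A)$ on the sphere, and let $\nu$ be a local distribution of level $k$.

A *corner* consists of a row $i$ and two edges $ij$, $ij'$ that are consecutive in the cyclic order around it. It is a *change* for $s$ if $a_{ij}s_j\ne a_{ij'}s_{j'}$. A mixed row has at least two changes among its corners. Since $k\ge|S_i|$, taking expectations under $\nu_{S_i}$ and summing over $i$ gives

$$2\sum_i\nu(\text{row }i\text{ is mixed})\le\sum_{\text{corners }c}\nu(c\text{ is a change}). \tag{6}$$

We now bound the right-hand side face by face. By Lemmas 4 and 6, each face is bounded by a cycle $j_1,i_1,j_2,\dots,j_\ell,i_\ell,j_{\ell+1}=j_1$ along which the product of the entries of $A$ is $(-1)^{\ell-1}$. The face contains one corner at each of the rows $i_1,\dots,i_\ell$. Define

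$$\epsilon_1:=1,\qquad\epsilon_{q+1}:=-\epsilon_q\,a_{i_qj_q}a_{i_qj_{q+1}},\qquad\alpha_q:=\epsilon_qs_{j_q}.$$

The corner at $i_q$ is a change exactly when $\alpha_q=\alpha_{q+1}$. Moreover, $\epsilon_{\ell+1}=(-1)^\ell(-1)^{\ell-1}=-1$, so $\alpha_{\ell+1}=-\alpha_1$. Since $k\ge3$, we have the triangle inequalities

$$\nu(\alpha_1\ne\alpha_{q+1})\le\nu(\alpha_1\ne\alpha_q)+\nu(\alpha_q\ne\alpha_{q+1}).$$

Adding them yields

$$1=\nu(\alpha_1\ne\alpha_{\ell+1})\le\sum_{q=1}^\ell\nu(\alpha_q\ne\alpha_{q+1}).$$

Thus the corners of this face contribute at most $\ell-1$ to the right-hand side of (6).

Let the graph have $e$ edges and $f$ faces. Each corner lies in exactly one face, and the half-lengths $\ell$ of the faces add up to $e$. Hence the right-hand side of (6) is at most $e-f$. By Euler's formula, $e-f=2N-2$, which proves (4). $\square$

The drawing is used only in this proof. Algorithm 1 does not need to know it.

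### 3.3 Braces

Let a graph $\mathcal G_0$ contain a 4-cycle $C$ such that $\mathcal G_0-V(C)$ has a perfect matching. Suppose that $\mathcal G_0=\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3$, where any two of these subgraphs intersect exactly in $C$, and each has a vertex outside $C$. A graph obtained from $\mathcal G_0$ by deleting any subset of the edges of $C$ is a *trisum* of $\mathcal G_1,\mathcal G_2,\mathcal G_3$.

We use the following theorem from [23]; see also [20]. It is stated there for Pfaffian orientations, which correspond to SNS patterns [26].

**Theorem 4 (Robertson, Seymour and Thomas)** *A brace is the graph of an SNS pattern if and only if it is the Heawood graph, which has seven rows and seven columns, or can be obtained from planar braces by repeated trisums.*

**Theorem 5** *Let $A$ be an SNS brace with $|S_i|\le d$. Then $(C_k)$ holds for every $k\ge\max\{d+2,7\}$.*

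*Proof* Braces are fully indecomposable. We use induction on $N$. If $\mathcal G:=\mathcal G(A)$ is planar or the Heawood graph, apply Theorem 3 or Proposition 1(a).

Otherwise, $\mathcal G$ is a trisum of graphs $\mathcal G_1,\mathcal G_2,\mathcal G_3$, each obtainable from planar braces by trisums. Let $C$ have rows $r_1,r_2$ and columns $c_1,c_2$. Each $\mathcal G_b-V(C)$ has a perfect matching. Thus $\mathcal G_b$ has the same number $N_b\ge3$ of rows and columns, and $N=N_1+N_2+N_3-4$.

We first check that each $\mathcal G_b$ is a brace. Let $X$ be a set of its columns with $1\le|X|\le N_b-2$. If $X$ avoids $c_1$ and $c_2$, it has the same neighbors as in $\mathcal G$. Otherwise, both $r_1$ and $r_2$ are neighbors of $X$ in $\mathcal G_b$. Add to $X$ the $N-N_b$ columns outside $\mathcal G_b$. The enlarged set has at most $N-2$ elements. Each of its neighbors in $\mathcal G$ is either a neighbor of $X$ in $\mathcal G_b$ or one of the $N-N_b$ rows outside $\mathcal G_b$. The brace inequality for $\mathcal G$ now gives the one for $X$.

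Next we check that rows of $\mathcal G_b$ have degree at most $d$. Only $r_1$ and $r_2$ need attention. For each $b$, apply the brace inequality in $\mathcal G$ to the $N_b-2$ columns of $\mathcal G_b-V(C)$. It shows that both $r_1$ and $r_2$ have a neighbor among them. On passing from $\mathcal G$ to one summand, each of these two rows therefore loses at least two neighbors, one in each other summand. It gains at most $c_1$ and $c_2$.

By Theorem 4, $\mathcal G_b$ carries an SNS pattern $A_b$, and by induction $A_b$ satisfies $(C_k)$. By Lemma 4, the product of its four entries on $C$ is $-1$. After switching, we may therefore assume that the three patterns agree on $C$. Together they define a pattern on $\mathcal G_0$. Let $A'$ be its restriction to $\mathcal G$.

For $i\in\{r_1,r_2\}$, let $\chi_i$ indicate that $s$ mixes row $i$ on the two columns $c_1,c_2$. Since the product on $C$ is $-1$, we have $\chi_{r_1}+\chi_{r_2}=1$. Furthermore,

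$$\mathbf 1[i\text{ is mixed in }A']\le\sum_{b=1}^3\mathbf 1[i\text{ is mixed in }A_b]-2\chi_i. \tag{7}$$

Indeed, if $\chi_i=1$, the right-hand side equals one. If $\chi_i=0$ and the row is mixed in $A'$, then some entry disagrees with those at $c_1$ and $c_2$, so the row is mixed in one of the summands.

Inequality (7) involves at most $d+2$ variables, so we can take its expectation under any local distribution $\nu$ of level $k$. Every other row belongs to exactly one summand. We obtain

$$\sum_i\nu(i\text{ is mixed in }A')\le\sum_{b=1}^3(N_b-1)-2=N-1.$$

Thus $A'$ satisfies $(C_k)$, and it is SNS by Proposition 1(b). By Lemma 5, $A$ is a switching of $A'$, so it satisfies $(C_k)$ as well. $\square$

## 4 Complexity

The mapping $T$ of Theorem 1 may have vanishing slopes and a decomposable pattern. We now remove both difficulties.

**Lemma 1** *Let $G:\mathbb R^N\to\mathbb R^N$ have an SNS pattern with $|S_i|\le d$ and slopes in $[\sigma,\Lambda]$, where $0<\sigma\le1\le\Lambda$. Then $G$ is a homeomorphism of $\mathbb R^N$, and*

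$$\|z-z'\|\le\kappa\|G(z)-G(z')\|,\qquad\kappa:=N(d\Lambda/\sigma)^N.$$

*Proof* The nonzero terms in the determinant of the matrix $(a_{ij}m_{ij})$ in (3) have the same sign. Hence this determinant has modulus at least $\sigma^N$. Every cofactor has modulus at most $(d\Lambda)^{N-1}$, and Cramer's rule gives the estimate. Consequently, $G$ is injective and has closed range. The range is open by invariance of domain, so $G$ is onto. $\square$

Let $T$ satisfy Assumptions 1–3. By decreasing $\varepsilon$ we may assume $\varepsilon\le\eta$. Let $\Pi$ be the projection onto $B$, and define

$$\sigma:=\frac{\varepsilon}{4dR},\qquad\Lambda:=\Lambda_0+1,\qquad G(z):=T(\Pi z)+\sigma Az. \tag{8}$$

Then $G$ has pattern $A$ with slopes in $[\sigma,\Lambda]$.

**Lemma 2** *The unique zero of the mapping (8) lies in $B$.*

*Proof* Let $z^0\in B$ be a zero of $T$. It lies in the interior of $B$. The path $z(\alpha):=G^{-1}(\alpha\sigma Az^0)$, $0\le\alpha\le1$, is continuous and ends at $z(1)=z^0$. If $z(\alpha)$ were on the boundary of $B$, then

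$$\|T(z(\alpha))\|=\sigma\|A(z(\alpha)-\alpha z^0)\|\le2\sigma dR<\eta,$$

contrary to Assumption 3. Hence $z(0)\in B$. $\square$

*Proof of Theorem 1* Put $\rho:=\min\{\varepsilon/2,1/\kappa\}$ and $r:=2R$. Bring $A$ into block lower triangular form and process the blocks in order. For each block, fix the earlier variables at their computed values. Then apply Algorithm 1 to the equations of $G$ in this block, with tolerance $\rho$.

We must check that the zero of this subsystem lies in $[-r,r]$ in every coordinate. It exists by Lemma 1. Solving the current and all later blocks exactly would produce a point $z$ with $\|G(z)\|\le\rho$. By Lemmas 1 and 2, $\|z\|\le R+\kappa\rho\le r$. Thus each subsystem is a core problem.

If the block is planar or a brace, which can be tested in polynomial time, take $k:=\max\{d+2,7\}$. Otherwise, take $k:=\max\{d,N\}$. In either case $(C_k)$ holds, by Theorem 3, Theorem 5 or Proposition 1(a). Hence Algorithm 1 terminates.

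Later variables do not occur in earlier equations. The final point $z$ therefore satisfies $\|G(z)\|\le\rho$ and $\|z\|\le2R$. It follows that

$$\|T(\Pi z)\|\le\rho+2\sigma dR\le\varepsilon,$$

and we return $\Pi z$.

The number $D$ is polynomial in $N$ and $\log(R\Lambda_0/(\eta\varepsilon))$. All evaluation points and accuracies have polynomial size. Put $Q:=1+160N^3D^2$. By Theorem 2, there are polynomially many iterations, each with at most $2NQ^d+N$ evaluations of components of $T$. This proves (a).

The linear program in (S.2) has at most $(1+NQ)^k$ variables and coefficients in $\{0,\pm1\}$. For constant $k$ it is solvable in polynomial time [13]. This proves (b). $\square$

## 5 Problem Classes

### 5.1 Moving Bounds and Generalized Nash Equilibrium Problems

Consider the QVI with

$$K(x)=\{y\mid l(x)\le y\le u(x)\},\qquad -R+1\le l_i(x)\le u_i(x)\le R-1, \tag{9}$$

where $l_i$ and $u_i$ do not depend on $x_i$, and $F_i$ is nondecreasing in $x_i$. The solutions are the zeros of the natural residual

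$$T(x):=x-\Pi_{K(x)}(x-F(x)),\qquad T_i(x)=\operatorname{mid}\{x_i-u_i(x),\,F_i(x),\,x_i-l_i(x)\}.$$

We say that the problem has a *signed influence digraph* if each ordered pair $j\neq i$ is of one of the following types:

- No arc: $F_i$, $l_i$ and $u_i$ do not depend on $x_j$;
- A positive arc $j\to i$: $-F_i$, $l_i$ and $u_i$ are nondecreasing in $x_j$;
- A negative arc $j\to i$: $-F_i$, $l_i$ and $u_i$ are nonincreasing in $x_j$.

A digraph is *strongly planar* if it has a plane drawing in which the incoming arcs at each vertex are consecutive.

**Corollary 1** *Consider (9) with a signed influence digraph of bounded in-degree in which every directed cycle has an odd number of negative arcs. Let $F$, $l$ and $u$ be Lipschitz on $[-R,R]^n$ with constant $\Lambda_0$ and evaluable as in Assumption 2.*

(a) *A point with natural residual at most $\varepsilon$ can be found with a number of evaluations polynomial in $n$ and $\log(R\Lambda_0/\varepsilon)$.*

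(b) *If each strong component is strongly planar or strongly 2-connected, the running time is polynomial as well.*

*Proof* The mapping $T$ has the pattern with $a_{ii}=1$ and $a_{ij}$ equal to minus the sign of the arc $j\to i$. In the expansion of $\det A$, a cycle of length $\ell$ contributes $(-1)^{\ell-1}(-1)^\ell$ times the product of its arc signs. This factor is $+1$ by hypothesis. All nonzero terms are therefore positive, and $A$ is SNS, as in [4].

The blocks correspond to the strong components. The bipartite graph arises by splitting each vertex into two adjacent vertices, one for the incoming and one for the outgoing arcs. It is planar for a strongly planar component.

Brouwer's theorem gives a zero of $T$ in $[-R,R]^n$. Moreover, $|T_i(x)|\ge1$ when $|x_i|=R$. Hence Assumption 3 holds with $\eta=1$, and Theorem 1 applies. $\square$

For continuously differentiable data, this class also extends the nonsingularity analysis of [9]. The matrix in [9, Theorem 3] is

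$$JF+D_1(I-Jl)+D_2(I-Ju)$$

with positive diagonal matrices $D_1,D_2$. Its diagonal is positive, and all terms of its determinant are nonnegative. Thus $JH$ is nonsingular for all $\lambda,w>0$, regardless of the size of $Jl$ and $Ju$.

Corollary 1 applies in particular to games in which player $i$ minimizes a function $\theta_i(x)$, convex and differentiable in $x_i$, subject to $l_i(x)\le x_i\le u_i(x)$. Here $F_i=\partial\theta_i/\partial x_i$. Positive and negative arcs describe strategic complements and substitutes.

**Example 1** Take a hexagon-shaped patch of the hexagonal lattice and fix a perfect matching. All bounded faces have length six, so the $0/1$ biadjacency matrix $A$ is SNS by Kasteleyn's theorem [18]. Order the columns so that the matching is the diagonal, and write $A=I+E$.

Let player $i$ minimize $\frac12(x_i-2)^2$ subject to $0\le x_i\le u_i(x)$. The capacity $u_i(x)\in[0,1]$ is any nonincreasing Lipschitz function of the at most two variables $x_j$ with $E_{ij}=1$. The equilibria are the fixed points of $u$. Corollary 1 computes an approximate equilibrium in polynomial time, although these graphs have unbounded treewidth.

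This family is not contained in the classes mentioned in the Introduction. For instance, let

$$u_i(x)=\operatorname{mid}\Big\{0,\ \tfrac12-\beta\sum_jE_{ij}\big(x_j-\tfrac12\big),\ 1\Big\}.$$

At the equilibrium, $Ju=-\beta E$. The digraph of $E$ has a cycle, so the spectral radius of $Ju$ is at least $\beta$. For $\beta>1$, the map $u$ is not nonexpansive in any norm, and $I-Ju$ is not diagonally dominant. Since $E$ has trace zero and a positive eigenvalue, it also has an eigenvalue with negative real part. For large $\beta$, the map $x-u(x)$ is therefore not monotone in any inner product. $\square$

### 5.2 Linear Complementarity Problems

The bound on the number of unknowns per equation can be dropped for planar systems whose equations are sums of functions of one variable. We illustrate this with the linear complementarity problem, where the solution can also be computed exactly.

**Corollary 2** *Let $M$ and $q$ be rational. Suppose that $M$ has a positive diagonal and that its sign pattern is SNS with a planar graph. Then the unique solution of $0\le x\perp Mx+q\ge0$ can be computed exactly in time polynomial in the input size.*

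*Proof* All nonzero terms of $\det M$ are positive. The same is then true of every principal minor, so $M$ is a $P$-matrix. The solution is $x=(z^*)^+$, where $z^*$ is the unique zero of

$$\Phi(z):=Mz^+-z^-+q.$$

We have $\Phi(z)-\Phi(z')=(M\Theta+I-\Theta)(z-z')$ for a diagonal $\Theta$ with entries in $[0,1]$. The determinant of this matrix is a convex combination of principal minors of $M$. Hence $z^*$ has polynomial size, and $\|z-z^*\|\le2^b\|\Phi(z)\|$ with a computable bound $b$ polynomial in the input size.

Write an equation with $e\ge2$ unknowns as $\varphi_1(z_{j_1})+\dots+\varphi_e(z_{j_e})+q_i=0$. List the unknowns in their cyclic order in a plane drawing. Replace the equation by

$$\varphi_1-t_1=0,\qquad t_{p-1}+\varphi_p-t_p=0\quad(1<p<e),\qquad t_{e-1}+\varphi_e+q_i=0.$$

This replaces a vertex by a path and preserves planarity. The new pattern has $d=3$. It is SNS, because eliminating the variables $t_p$ from any matrix with this pattern leaves a matrix with the signs of $M$.

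The new equations add up to the old ones and determine the $t_p$ successively. The new system thus has an error bound of the same form. Assumption 3 holds with $\eta=1$ and $\log R$ polynomial in the input size. Theorem 1 approximates $z^*$ to any polynomial number of digits, and rounding by continued fractions recovers it exactly [13]. $\square$

### 5.3 Final Comments

Planarity and a fixed sign pattern do not suffice for Theorem 1 without sign-nonsingularity. Let $f$ be a Lipschitz self-map of $[-1,1]^2$, let $\Pi$ project onto this square, and put $v(x):=x-f(\Pi x)$. For a constant $c\ge1$ exceeding the Lipschitz constant of $v$, consider on $[-5,5]^4$ the system

$$v_i(x)+c(x_1+x_2-t_i)=0,\qquad x_1+x_2-t_i=0\qquad(i=1,2).$$

It has a fixed planar pattern with $d=3$ and satisfies Assumption 3 with $\eta=1/(c+1)$. A residual of at most $\varepsilon$ yields a $(c+1)\varepsilon$-approximate fixed point of $f$. By [15], every deterministic algorithm for this task needs, in the worst case, a number of evaluations that grows at least like a power of $1/\varepsilon$.

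## 6 Conclusions

We have shown that a KKT system that is nonsingular by its signs can be solved with polynomially many evaluations, provided it is Lipschitz, has a bounded number of unknowns per equation, and has a known enclosing box. The running time is polynomial when the blocks of its pattern are planar or braces. The resulting classes of QVIs allow arbitrarily strong coupling between the variables and the feasible set.

The running time remains open for fully indecomposable SNS patterns that are neither planar nor braces. Such patterns decompose into braces along tight cuts [23], but this decomposition can create rows with many entries, which Algorithm 1 cannot handle efficiently. It is also open whether a Newton-type method, such as the one in [9], can attain a polynomial bound on the classes considered here.

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
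2. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. 36, 157–173 (1986)
3. Barak, B., Steurer, D.: Sum-of-squares proofs and the quest toward optimal algorithms. arXiv:1404.5236 (2014)
4. Bassett, L., Maybee, J., Quirk, J.: Qualitative economics and the scope of the correspondence principle. Econometrica 36, 544–563 (1968)
5. Brualdi, R.A., Shader, B.L.: Matrices of Sign-Solvable Linear Systems. Cambridge University Press, Cambridge (1995)
6. Chan, D., Pang, J.-S.: The generalized quasi-variational inequality problem. Math. Oper. Res. 7, 211–222 (1982)
7. Daskalakis, C., Farina, G., Zhang, B.H.: Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863 (2026)
8. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
9. Facchinei, F., Kanzow, C., Sagratella, S.: Solving quasi-variational inequalities via their KKT-conditions. Preprint 305, University of Würzburg (2012); Math. Program. 144, 369–412 (2014). Numbering refers to the preprint.
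10. Fan, C., Kim, J.: A polynomial-time algorithm for ARRIVAL. arXiv:2611.33785 (2026)
11. Fearnley, J.: How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217 (2026)
12. Gortler, S.J., Gotsman, C., Thurston, D.: Discrete one-forms on meshes and applications to 3D mesh parameterization. Comput. Aided Geom. Des. 23, 83–112 (2006)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
14. Haslebacher, S., Lill, J., Schnider, P., Weber, S.: Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089 (2025)
15. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 379–416 (1989)
16. Kakimura, N.: Sign-solvable linear complementarity problems. Linear Algebra Appl. 429, 606–616 (2008)
17. Kapron, B.M., Samieefar, K.: The computational complexity of variational inequalities and applications in game theory. arXiv:2411.04392 (2024)
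18. Kasteleyn, P.W.: Graph theory and crystal physics. In: Harary, F. (ed.) Graph Theory and Theoretical Physics, pp. 43–110. Academic Press, London (1967)
19. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)
20. McCuaig, W.: Pólya's permanent problem. Electron. J. Combin. 11, R79 (2004)
21. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. CORE Discussion Paper 2006/107 (2006)
22. Plummer, M.D.: Matching extension in bipartite graphs. Congr. Numer. 54, 245–258 (1986)
23. Robertson, N., Seymour, P.D., Thomas, R.: Permanents, Pfaffian orientations, and even directed circuits. Ann. Math. 150, 929–975 (1999)
24. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3, 411–430 (1990)
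25. Soulé, C.: Graphic requirements for multistationarity. ComPlexUs 1, 123–133 (2003)
26. Vazirani, V.V., Yannakakis, M.: Pfaffian orientations, 0-1 permanents, and even cycles in directed graphs. Discrete Appl. Math. 25, 179–190 (1989)
27. Zhang, H., Zhang, F.: Plane elementary bipartite graphs. Discrete Appl. Math. 105, 291–311 (2000)
28. Computing fixed points of $\ell_1$-contractions in polynomial time. Preprint, arXiv:2612.23939 (2026)
29. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. Preprint, arXiv:2612.20066 (2026)

## A Appendix on Sign Patterns

The facts in this appendix are known; see [5] and, for Lemma 6, [27]. We prove them in the form used above. A cycle of $\mathcal G(A)$ is *alternating* if every second edge belongs to one perfect matching of $\mathcal G(A)$.

**Lemma 3** *Let $A$ be fully indecomposable. For every row $i_0$ there is an $s^0\in\{\pm1\}^N$ that mixes all other rows.*

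*Proof* Permute the columns so that the diagonal is nonzero. By strong connectivity, there is a spanning tree directed towards $i_0$. Let $p(i)$ be the successor of $i\ne i_0$ in this tree, so that $a_{i,p(i)}\neq0$. Put $s^0_{i_0}:=1$ and, recursively, $s_i^0:=-a_{ii}a_{i,p(i)}s^0_{p(i)}$. Then $a_{ii}s_i^0=-a_{i,p(i)}s^0_{p(i)}$, so row $i$ is mixed. $\square$

**Lemma 4** *If $A$ is SNS, the product of its entries along an alternating cycle of length $2\ell$ is $(-1)^{\ell-1}$.*

*Proof* Exchanging the matching edges of the cycle for its other edges changes the associated permutation by an $\ell$-cycle. The two corresponding terms of $\det A$ have the same sign. $\square$

**Lemma 5** *Two fully indecomposable SNS patterns with the same graph are switchings of each other.*

*Proof* After a common column permutation and row switchings, both patterns $A$ and $A'$ have a positive diagonal. Give the arc $i\to j$ the sign $a_{ij}a'_{ij}$. By Lemma 4, every directed cycle is positive, and hence so is every closed directed walk. By strong connectivity, all directed walks from vertex $1$ to a given vertex $i$ have the same sign $s_i$. It follows that $a'_{ij}=s_ia_{ij}s_j$. $\square$

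**Lemma 6** *Let $A$ be fully indecomposable with $N\ge2$, and let $\mathcal G(A)$ be drawn on the sphere. Then every face is bounded by an alternating cycle.*

*Proof* Given a perfect matching $\mathcal M$, direct its edges from columns to rows and all other edges from rows to columns. The resulting digraph is strongly connected, and its directed cycles are the $\mathcal M$-alternating cycles.

Fix a face. Choose a perfect matching $\mathcal M$, an $\mathcal M$-alternating cycle $C$, and an open disc $\Delta$ bounded by $C$ and containing the face, so that $\Delta$ contains as few edges as possible. If it contains no edge, it is the face itself.

Otherwise, by connectivity, some edge in $\Delta$ has an end on $C$. This edge lies on a directed cycle $C'$. Each of $C$ and $C'$ contains the matching edge at each of its vertices, so they share at least two vertices. Hence $C'$ contains a path through $\Delta$ that joins two distinct vertices of $C$ and has no other vertex on $C$.

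The first and last edges of this path are not in $\mathcal M$, so it has odd length. Its ends divide $C$ into two paths of odd length. One of them begins and ends with edges of $\mathcal M$. The other begins and ends with edges of the perfect matching $\mathcal M\triangle C$. The path therefore cuts $\Delta$ into two discs, each bounded by an alternating cycle and containing fewer edges. One of them contains the face, contradicting minimality. $\square$
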